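# The Two-Receiver Gaussian Broadcast Channel with Noisy Feedback: Capacity Region to Within One Bit, and Private-Message Region to Within a Vanishing Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-receiver scalar Gaussian broadcast channel with passive feedback, where the forward and feedback noises are memoryless and jointly Gaussian with arbitrary covariance. This includes noisy feedback from one or both receivers. We give a closed-form outer bound that depends on the feedback only through an effective noise variance $\sigma_*^2$. For every power and every covariance, the bound is within one bit per message of the capacity region with common and private messages. For a fixed covariance with $\sigma_*>0$, the gap along the entire private-message boundary is $O(P^{-1/2})$ as the power $P$ grows. If the transmitter learns exactly one of the two forward noises perfectly, we prove $O(P^{-1/3})$ instead. Both results come from one block-Markov scheme, built on a recursion that the first receiver runs forward in time and the second runs backward.

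## I. Introduction

In the two-receiver Gaussian broadcast channel (BC), a transmitter with power $P$ sends $X$, and the receivers observe $Y=X+N_1$ and $Z=X+N_2$. Without feedback, superposition coding achieves capacity [1], [2]. Feedback does not help if the channel is physically degraded [3]. Dueck [4] showed that it can help on a general BC, and Ozarow and Leung [5] showed this for the Gaussian BC. Their linear scheme for noiseless feedback was improved in [6]–[8]. Gastpar, Lapidoth, Steinberg and Wigger [9] found the high-SNR sum capacity with noiseless feedback from both receivers.

Less is known when the feedback is imperfect. Schemes for noiseless feedback from one receiver appear in [10], [11]. Venkataramanan and Pradhan [12] and Shayevitz and Wigger [13] gave achievable regions for generalized feedback; see also [14], [15]. In [12] the region was evaluated for noisy feedback from one receiver. It exceeded the no-feedback sum capacity, and the authors asked whether a more elaborate scheme would gain more. Feedback noise of fixed variance is known to force a prelog of one [9]. For independent noises, Pillai and Prabhakaran [16] and Ravi, Pillai, Prabhakaran and Wigger [17] determined when noisy feedback enlarges the capacity region. These results leave open how large the region is.

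A simple example shows what feedback provides. Let $N_1,N_2$ be independent with unit variance, and let only $Y$ be fed back, without noise. The transmitter can split its past input as
$$X=\tfrac12(X+N_1)+\tfrac12(X-N_1).$$
Receiver 1 knows the first part exactly. Receiver 2 estimates the second by $Z/2$, with error $(N_1+N_2)/2$. This is the error that the two receivers would make in estimating $X$ together.

With noisy feedback, each part is known to its receiver only approximately. Let $\sigma_*$ be the least possible sum of the two standard deviations. We show that this number governs the capacity region.

The contributions of the paper are as follows.

- We determine the capacity region to within one bit per message, for every power and every jointly Gaussian passive feedback model.
- When $\sigma_*>0$, we show that a point of our outer bound becomes achievable once a constant is subtracted from $2^{2R_1}$, if the result is at least one. The constant does not depend on the power or the rates. The same holds for $2^{2R_2}$. A weaker statement holds for a receiver whose noise alone is learned perfectly.
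- Hence, for a fixed noise law with $\sigma_*>0$, the whole private-message region is determined up to a gap that vanishes polynomially in $P$.

To our knowledge, neither a uniform constant gap nor the high-SNR region was previously known for noisy feedback. We do not prove that the outer bound is exact at finite power when feedback helps.

The converse combines the receiver enhancement of [5] with Sato's choice of a worst noise coupling [18]. Couplings that preserve the feedback were used in [16], [17]. The main work is the coding scheme. Like [12], [13], it is block-Markov and uses a codeword decoded by both receivers. It also draws on Schalkwijk–Kailath recursions [19] and on coding against known interference [20], [21]. The idea of limiting the power of an amplified analog signal by subtracting a decodable codeword comes from modulo-lattice modulation [22], [23].

*Notation:* Logarithms are to base 2. For a zero-mean random variable, $\|N\|$ is its standard deviation. We write $\bar t=1-t$ and $x^+=\max(x,0)$. Bold letters denote vectors of length $n$.

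Section II states the results, and Section III outlines the scheme. Section IV treats examples. Section V proves the coding theorem, and Section VI concludes. The converse and the gap calculations are in the appendices.

## II. Problem Statement and Main Result

The channel is
$$Y=X+N_1,\qquad Z=X+N_2,\qquad S=hX+N_S,$$
where the feedback signal $S$ may be a vector. The noises $(N_1,N_2,N_S)$ are zero-mean, jointly Gaussian, i.i.d. over time and independent of the messages. Let $\sigma_k=\|N_k\|>0$, and let $\sigma_{\min}$ and $\sigma_{\max}$ be the smaller and the larger of the two.

**Definition 1.** A code of length $n$ has independent uniform messages $W_0,W_1,W_2$. The input $X_i$ is a function of the messages and $S^{i-1}$, with $\sum_iX_i^2\le nP$. Receiver 1 decodes $(W_0,W_1)$ from $Y^n$, and receiver 2 decodes $(W_0,W_2)$ from $Z^n$. The capacity region $\mathcal C(P)$ is the closure of the set of rates $(R_0,R_1,R_2)$ achievable with vanishing error probability.

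Since the transmitter knows $X$, observing $S$ is the same as observing $N_S$. Let
$$M_k=\mathbb E[N_k\mid N_S],\qquad e_k=\|N_k-M_k\|.$$
Thus $M_k$ is the part of $N_k$ that the transmitter learns.

**Definition 2.** The effective noise variance is
$$\sigma_*^2=\min_{b_1+b_2=1}\Big\{\|b_1M_1+b_2M_2\|^2+(|b_1|e_1+|b_2|e_2)^2\Big\}.\tag{1}$$
Fix a minimizer and put $e=|b_1|e_1+|b_2|e_2$. Let $t_k=|b_k|e_k/e$ if $e>0$, and $t_1=t_2=\frac12$ if $e=0$.

**Lemma 1.** *The minimum in (1) is attained, and the following hold.*

1. *Let $\mu=\mathbb E[M_1M_2]$, and let $\chi$ be the point of $[\mu-e_1e_2,\ \mu+e_1e_2]$ nearest to $\sigma_{\min}^2$. Then*
$$\sigma_*^2=\sigma_{\min}^2-\frac{(\sigma_{\min}^2-\chi)^2}{\sigma_1^2+\sigma_2^2-2\chi},\tag{2}$$
*where the fraction is zero if $\chi=\sigma_{\min}^2$.*
2. *There is a Gaussian noise law with the same marginals for $(N_1,N_S)$ and $(N_2,N_S)$ under which $b_1N_1+b_2N_2$ has variance $\sigma_*^2$ and is independent of $N_1-N_2$.*
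3. *The variable $F=t_2b_1M_1-t_1b_2M_2$ satisfies $\|b_1N_1-F\|=t_1\sigma_*$ and $\|b_2N_2+F\|=t_2\sigma_*$.*

The proof is in Appendix A. Let $\mathcal O(P)$ be the set of nonnegative triples satisfying
$$2^{2(R_0+R_1)}\big[\sigma_1^2+\sigma_*^2(2^{2R_2}-1)\big]\le P+\sigma_1^2,\tag{3}$$
$$2^{2(R_0+R_2)}\big[\sigma_2^2+\sigma_*^2(2^{2R_1}-1)\big]\le P+\sigma_2^2.\tag{4}$$

**Theorem 1.** *For every $P>0$ and every noise law as above:*

(a) *$\mathcal C(P)\subseteq\mathcal O(P)$. If $\sigma_*=\sigma_{\min}$, both sets equal the no-feedback capacity region.*

(b) *If $(R_0,R_1,R_2)\in\mathcal O(P)$, then $\big((R_0-1)^+,(R_1-1)^+,(R_2-1)^+\big)\in\mathcal C(P)$.*

(c) *Suppose $0<\sigma_*<\sigma_{\min}$ and $(R_0,R_1,R_2)\in\mathcal O(P)$. Then $(R_0,R_1',R_2)\in\mathcal C(P)$ whenever $R_1'\ge0$ and*
$$2^{2R_1'}\le 2^{2R_1}-\frac{\sigma_2^2}{\sigma_*^2}\cdot\begin{cases}9/t_1,& t_1>0,\\ 28\cdot2^{R_1},& t_1=0.\end{cases}\tag{5}$$
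*The same holds with the receivers exchanged.*

**Corollary 1.** *Fix a noise law with $\sigma_*>0$, and let $R_0=0$. Put $\eta=1/3$ if exactly one of $e_1,e_2$ is zero, and $\eta=1/2$ otherwise. As $P\to\infty$, every pair in $\mathcal O(P)$ is within $O(P^{-\eta})$ of an achievable pair, uniformly over the region. In particular, the sum capacity is*
$$\tfrac12\log(P/\sigma_*^2)+O(P^{-\eta}).$$

Part (a) is proved in Appendix B. Parts (b) and (c) and the corollary are derived in Appendix C from the following coding theorem.

**Theorem 2.** *Let $b_1+b_2=1$, and let $F$ be a linear function of $N_S$. Let $d_1>0$ and $d_2\ge0$ satisfy*
$$\|b_1N_1-F\|\le d_1,\qquad\|b_2N_2+F\|\le d_2.$$
*Put $s=d_1+d_2$, $t=d_1/s$, $g_k=2^{2R_k}$ and $\theta=s^2(g_2-1)$. A nonnegative triple belongs to $\mathcal C(P)$ if*
$$g_0\big[g_1(\sigma_1^2+\theta)+K(\theta)\big]\le P,\tag{6}$$
*where*
$$K(\theta)=\bar t\theta+\max\Big\{\sigma_1^2+\big(\sigma_1+\sqrt{t\theta}\big)^2,\ \ \sigma_2^2+\tfrac1t\big(\sigma_2\sqrt{1+\theta/s^2}+\bar t\sqrt\theta\big)^2\Big\}.$$

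***Remarks:***

1. Inequality (3) is the no-feedback capacity region of a BC in which receiver 2 has noise variance $\sigma_*^2$. Inequality (4) is its mirror image. When $s=\sigma_*$, condition (6) matches (3) up to terms that do not grow with $R_1$.
2. In part (c), $t_1=0$ occurs only if $e_1=0<e_2$.
3. The case $\sigma_*=0$ requires perfectly correlated forward noises that the transmitter learns exactly. Its high-SNR sum capacity is given in [9].
4. With a common message, part (c) gives a small gap whenever one private rate is large. It does not do so when both private rates stay bounded.

## III. Coding Scheme

Communication takes place over $L$ blocks of length $n$. Here we describe the joint law of one coordinate across the blocks. Section V turns this law into a code.

Take the parameters of Theorem 2, with $d_2>0$ and $\theta>0$. Put $D_1=b_1N_1-F$ and $D_2=b_2N_2+F$, so that $\|D_1\|\le ts$ and $\|D_2\|\le\bar ts$. Define
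$$\alpha=\frac{\theta}{\theta+s^2},\quad a=\alpha+t(1-\alpha),\quad \phi=\sqrt{\frac{t(1-\alpha)}{a}},\quad\gamma=\frac1{a\phi},\quad c=a-\alpha b_2.$$
Then $0<\phi<1$, and direct substitution gives
$$\gamma c=\phi+\gamma\alpha b_1=\phi^{-1}-\gamma\alpha b_2,\tag{7}$$
$$\frac{\phi^2}{1-\phi^2}=\frac{t(1-\alpha)}{\alpha},\qquad \gamma^2\alpha^2s^2t=\theta(1-\phi^2),\qquad\phi^{-2}=1+\frac{\theta}{ts^2}.\tag{8}$$

*Joint law:* Let the following variables be independent of each other and of the noises:
$$A_i\sim\mathcal N(0,p),\quad X_i\sim\mathcal N(0,P_0)\quad(1\le i\le L),\qquad\omega_i\sim\mathcal N(0,t\bar ts^2)\quad(0\le i\le L).$$
The index $i$ now denotes the block. After block $i$, the transmitter holds the state
$$\Gamma_i=cX_i+\alpha(F_i+\omega_i),\qquad\Gamma_0=\alpha\omega_0.$$
Define $C_i$ by
$$X_i=\gamma\Gamma_{i-1}+A_i+C_i.\tag{9}$$
The input is thus the amplified state, plus fresh information $A_i$ for receiver 1, plus a correction $C_i$. Both receivers decode $C_i$. It keeps the input power at $P_0$ even when $|\gamma c|>1$, and it carries the common message.

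*Two forms of the recursion:* By (7), for $i\ge1$,
$$\gamma\Gamma_i=\phi X_i+\gamma\alpha\,(b_1Y_i-D_{1,i}+\omega_i),\tag{10}$$
$$\gamma\Gamma_i=\phi^{-1}X_i-\gamma\alpha\,(b_2Z_i-D_{2,i}-\omega_i).\tag{11}$$
Driven by $Y$, the recursion contracts forward in time. Receiver 1 can therefore track the state with an error of variance at most $\theta$. Driven by $Z$, it contracts backward in time. Receiver 2 can therefore estimate the state from its later outputs.

*Private messages:* These are carried by
$$U_i=\sum_{j=1}^{i}\phi^{i-j}A_j,\qquad V_i=\Gamma_i+(1-\alpha)\omega_i+a\sum_{j=i+1}^{L}\phi^{j-i}A_j.\tag{12}$$
The codeword $V_i$ is a quantized version of the state, chosen according to receiver 2's message, and $\omega_i$ is its quantization noise. The last sum in (12) cancels the effect of receiver 1's codewords on the backward estimate. The transmitter can form this sum because it chooses all the $A_j$ in advance.

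We will see that receiver 2 estimates $V_i$ with error variance approaching $(1-\alpha)\|\omega_i\|^2$. This supports the rate $\frac12\log(1+\theta/s^2)$. For $s=\sigma_*$, that is the rate of two cooperating receivers for a signal of power $\theta$ under the worst coupling.

## IV. Special Cases and Examples

### A. Noisy Feedback from One Receiver

In the channel of [12], $\sigma_1=\sigma_2=\sigma$, the forward noises have correlation coefficient $\rho$, and $S=Y+N_f$. The noise $N_f$ is independent of the forward noises and has variance $\sigma_f^2$.

Let $\lambda=\sigma^2/(\sigma^2+\sigma_f^2)$. Then $\mu=\rho\lambda\sigma^2$, $e_1^2=(1-\lambda)\sigma^2$ and $e_2^2=(1-\rho^2\lambda)\sigma^2$. Equation (2) gives
$$\sigma_*^2=\frac{\sigma^2}{2}\Big[1+\rho\lambda+\sqrt{(1-\lambda)(1-\rho^2\lambda)}\Big].\tag{13}$$
When $\sigma_*>0$, Corollary 1 shows that the gain in sum capacity due to feedback tends to $\frac12\log(\sigma^2/\sigma_*^2)$. For $\rho=0$ and the three cases plotted in [12], the limits are as follows.

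| $\sigma_f^2/\sigma^2$ | $0$ | $1/10$ | $1$ |
|---|---|---|---|
| Limiting gain (bits) | $0.500$ | $0.310$ | $0.114$ |

For comparison, the gain reported in [12] for $\sigma_f=0$ and $P/\sigma^2=1000$ is about $0.39$ bit.

### B. Independent Noises and Two Noisy Links

In the model of [17], $\mu=0$ and $e_k^2=\sigma_k^2\sigma_{fk}^2/(\sigma_k^2+\sigma_{fk}^2)$, where $\sigma_{fk}^2$ is the noise variance of feedback link $k$. By (2), $\sigma_*=\sigma_{\min}$ exactly when $e_1e_2\ge\sigma_{\min}^2$. This is the threshold found in [17]. When it fails, Theorem 1 quantifies the enlargement, with $\chi=e_1e_2$ in (2).

### C. Noiseless Feedback

If $e_1=0$ or $e_2=0$, then $\chi=\mathbb E[N_1N_2]$. The region $\mathcal O(P)$ is then the same for noiseless feedback from either receiver or from both. So, for forward noises that are not perfectly correlated, one noiseless link gives asymptotically the same private-message region as two.

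### D. Feedback Noise That Decays with the Power

Part (b) of Theorem 1 is uniform in the noise law, so the law may depend on $P$. Take $\rho=-1$ and $\sigma_f^2=P^{-\xi}$ with $\xi\ge0$ in (13). Then $\sigma_*^2$ has order $P^{-\xi}$.

By (3) and (4), the largest sum rate in $\mathcal O(P)$ is $\frac12\min(1+\xi,2)\log P+O(1)$. The prelog of the sum capacity is therefore $\min(1+\xi,2)$. This interpolates between the values one and two found in [9].

## V. Proof of Theorem 2

### A. Preliminaries

We use the following form of the Poisson matching lemma of Li and Anantharam [24, Lemmas 1 and 2].

**Lemma 2.** *Let $\nu$ be a $\sigma$-finite measure on a Polish space. Let $\{(\xi_j,\tau_j)\}$ be a Poisson process whose intensity is the product of $\nu$ and Lebesgue measure on $[0,\infty)$. For a probability density $f$ with respect to $\nu$, let $\xi_f$ be the $\xi_j$ that minimizes $\tau_j/f(\xi_j)$.*

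*If $f$ is determined by data independent of the process, then $\xi_f$ has conditional density $f$ given these data. If a second density $q$ is determined by the same data and by $\xi_f$, then*
$$\Pr(\xi_q\ne\xi_f)\le\mathbb E\min\{1,\,f(\xi_f)/q(\xi_f)\}.$$

A triple that is achievable at every power above $P$ lies in $\mathcal C(P)$, since the transmitter can stay silent for a small fraction of the time. The left side of (6) is continuous in the rates and in $d_2$. We may therefore assume that $d_2>0$, and that $\theta>0$, $p$ and $P_0$ satisfy
$$g_2<1+\theta/s^2,\qquad g_1(\sigma_1^2+\theta)<p,\qquad g_0\big(p+K(\theta)\big)<P_0<P.\tag{14}$$

### B. Random Codebook Generation

Fix an integer $\ell$, to be chosen independently of $L$, and take $L>\ell$. Assign independent submessages to the variables as follows.

- Each $C_i$ carries a part of $W_0$ of rate $R_0$.
- Each $U_i$ carries a part of $W_1$ of rate $R_1$.
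- Each $V_i$ with $0\le i\le L-\ell$ carries a part of $W_2$ of rate $R_2$.
- The remaining $V_i$ carry a constant message and are not decoded.

For each variable, with message set $\mathcal W$, draw an independent Poisson process as in Lemma 2 on $\mathbb R^n\times\mathcal W$. The measure $\nu$ is the product of Lebesgue and counting measure. These processes are the codebooks.

### C. Encoding Operation

The transmitter selects its codewords in the order
$$\mathbf U_1,\dots,\mathbf U_L,\ \ \mathbf V_0,\mathbf C_1,\ \ \mathbf V_1,\mathbf C_2,\ \ \dots,\ \ \mathbf V_{L-1},\mathbf C_L,\ \ \mathbf V_L.$$
After selecting $\mathbf C_i$, it sends $\mathbf X_i$ as given by (9) and learns $\mathbf F_i$ from the feedback.

By (9) and (12), each variable is the sum of a quantity $m$ that the transmitter already knows and a fresh Gaussian term of variance $u$:

| Variable | Known part $m$ | Fresh term | $u$ |
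|---|---|---|---|
| $U_i$ | $\phi U_{i-1}$ | $A_i$ | $p$ |
| $V_i$ | $cX_i+\alpha F_i+a\sum_{j>i}\phi^{j-i}A_j$ | $\omega_i$ | $t\bar ts^2$ |
| $C_i$ | $-\gamma\Gamma_{i-1}-A_i$ | $X_i$ | $P_0$ |

Here $U_0=X_0=F_0=0$. Let $\varphi_u$ be the $\mathcal N(0,uI_n)$ density. To send the submessage $w$, the transmitter selects $\xi_f$ with
$$f(\mathbf x,w')=\mathbb 1\{w'=w\}\,\varphi_u(\mathbf x-\mathbf m).$$
It then computes the fresh term by subtracting $\mathbf m$ from the selected vector.

By Lemma 2, each fresh term is i.i.d. Gaussian and independent of the messages, the noises and all earlier selections. Averaged over the codebooks, the $n$ coordinates are therefore i.i.d. copies of the law in Section III.

### D. Decoding Operation

Given an estimate $\hat{\mathbf x}$ of a codeword and a number $v>0$, a receiver outputs $\xi_q$ with
$$q(\mathbf x,w')=|\mathcal W|^{-1}\varphi_v(\mathbf x-\hat{\mathbf x}).$$
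The estimates are formed coordinatewise, and the values of $v$ are given in Section V-E.

Both receivers first decode $\mathbf C_1,\dots,\mathbf C_L$. Receiver 1 uses $\hat C_i=Y_i-\gamma cY_{i-1}$ and receiver 2 uses $\hat C_i=Z_i-\gamma cZ_{i-1}$, where $Y_0=Z_0=0$.

Receiver 1 then runs the forward recursion
$$B_1=C_1,\qquad B_{i+1}=\phi B_i+\gamma\alpha b_1Y_i+C_{i+1},$$
and decodes $\mathbf U_i$ using $\hat U_i=Y_i-B_i$.

Receiver 2 decodes $\mathbf V_i$ using the backward estimate
$$\hat V_i=\sum_{j=i+1}^L\phi^{j-i}(\alpha b_2Z_j-aC_j).$$

### E. Error Analysis

By the union bound, it suffices to analyze each decoding step with the true $\mathbf C_j$ in the estimates. The estimate then depends on the codebook being searched only through the point that the transmitter selected. So Lemma 2 applies, with the messages, noises and other codebooks as the data.

Suppose the estimation error has variance at most $v$, and the submessage has rate $R$. By the law of large numbers, $\frac1n\log(f/q)$ at the selected point converges in probability to a limit no larger than $R-\frac12\log(u/v)$. The error probability of this step thus vanishes if
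$$R<\tfrac12\log(u/v).\tag{15}$$
It remains to bound the three estimation errors.

*1) Common codewords.* At receiver $k$, with $N_{k,0}=0$,
$$C_i-\hat C_i=-A_i-N_{k,i}-\gamma\alpha\omega_{i-1}+\gamma(cN_{k,i-1}-\alpha F_{i-1}).$$
The four terms are independent. By (7),
$$\gamma(cN_1-\alpha F)=\phi N_1+\gamma\alpha D_1,\qquad\gamma(cN_2-\alpha F)=\phi^{-1}N_2-\gamma\alpha D_2.$$
By (8), $\gamma\alpha s\le\sqrt{\theta/t}$ and $\phi^{-2}\le(1+\theta/s^2)/t$. The standard deviations of these two expressions are therefore at most
$$\sigma_1+\sqrt{t\theta}\qquad\text{and}\qquad\big(\sigma_2\sqrt{1+\theta/s^2}+\bar t\sqrt\theta\big)/\sqrt t,$$
respectively. Also $\|\gamma\alpha\omega_{i-1}\|^2\le\bar t\theta$. We may thus take $v=p+K(\theta)$ at both receivers, and (15) follows from (14).

*2) Codewords of receiver 1.* Let $T_i=X_i-B_i-U_i$. By (9) and (10),
$$T_1=\gamma\alpha\omega_0,\qquad T_{i+1}=\phi T_i+\gamma\alpha(\omega_i-D_{1,i}).$$
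The variables $T_i$, $\omega_i$ and $D_{1,i}$ are independent, and
$$\|\omega_i-D_{1,i}\|^2\le t\bar ts^2+t^2s^2=ts^2.$$
By (8),
$$\|T_{i+1}\|^2\le\phi^2\|T_i\|^2+(1-\phi^2)\theta.$$
Since $\|T_1\|^2\le\theta$, induction gives $\|T_i\|^2\le\theta$ for all $i$.

Now $\hat U_i-U_i=T_i+N_{1,i}$, and these two terms are independent. We may take $v=\theta+\sigma_1^2$, and (15) again follows from (14).

*3) Codewords of receiver 2.* Multiply (11) by $\phi/\gamma$ and substitute (9). Since $\gamma a\phi=1$, this gives
$$\Gamma_{j-1}=\phi\Gamma_j+\phi\big[\alpha b_2Z_j-aC_j-aA_j-\alpha(D_{2,j}+\omega_j)\big].$$
Iterate from $j=i+1$ to $L$ and insert the result in (12). The terms $A_j$ cancel, leaving
$$V_i-\hat V_i=(1-\alpha)\omega_i-\alpha\sum_{j=i+1}^L\phi^{j-i}(D_{2,j}+\omega_j)+\phi^{L-i}\Gamma_L.\tag{16}$$
We have $\|D_{2,j}+\omega_j\|^2\le\bar t^2s^2+t\bar ts^2=\bar ts^2$. By independence and (8), the first two terms of (16) together have variance at most
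$$(1-\alpha)^2t\bar ts^2+\alpha^2\bar ts^2\frac{\phi^2}{1-\phi^2}=(1-\alpha)\,t\bar ts^2.$$
For $i\le L-\ell$, we may therefore take
$$v=\Big(\sqrt{(1-\alpha)t\bar ts^2}+\phi^\ell\|\Gamma_L\|\Big)^2.$$
The number $\|\Gamma_L\|$ does not depend on $L$. As $\ell\to\infty$, the ratio $u/v$ tends to $1/(1-\alpha)=1+\theta/s^2$. By (14), a fixed $\ell$ ensures (15).

*Overall error probability:* The inputs are i.i.d. with variance $P_0<P$, so the power constraint is violated with vanishing probability. In that event the transmitter falls silent before exceeding its budget, and we count an error.

For fixed $L$ there are finitely many error events, and each has vanishing probability as $n\to\infty$. Some realization of the codebooks therefore gives a deterministic code with vanishing error probability. Its rates are
$$\Big(R_0,\ R_1,\ \frac{L-\ell+1}{L}R_2\Big).$$
Letting $L\to\infty$ completes the proof. ∎

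## VI. Conclusion

For the two-receiver scalar Gaussian BC with passive Gaussian feedback, inequalities (3) and (4) describe the capacity region to within one bit per message. For a fixed noise law with $\sigma_*>0$, they describe the private-message region up to a vanishing gap.

The remaining loss in the scheme is the term $K(\theta)$, which pays for letting both receivers decode the power correction. We do not know whether such a loss is necessary, or whether the exponents in Corollary 1 are optimal. The exact region at finite power is not determined here.

## Appendix A: Proof of Lemma 1

Let $E_k=N_k-M_k$, which is independent of $N_S$. Changing the covariance of $E_1$ and $E_2$ preserves the laws of $(N_1,N_S)$ and $(N_2,N_S)$. In this way, $x=\mathbb E[N_1N_2]$ can take any value in $I=[\mu-e_1e_2,\mu+e_1e_2]$.

For $b_1+b_2=1$, let
$$\psi(b,x)=b_1^2\sigma_1^2+b_2^2\sigma_2^2+2b_1b_2x$$
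be the variance of $b_1N_1+b_2N_2$. It is convex in $b$ and affine in $x$. The objective in (1) is $\max_{x\in I}\psi(b,x)$. As a function of $b_1$, it is nonnegative and piecewise quadratic with finitely many pieces, so it attains its minimum. Since $I$ is compact, the minimax theorem gives
$$\sigma_*^2=\max_{x\in I}\min_b\psi(b,x).$$

Minimizing the quadratic yields
$$\min_b\psi(b,x)=\sigma_{\min}^2-\frac{(\sigma_{\min}^2-x)^2}{\sigma_1^2+\sigma_2^2-2x}.$$
This function is concave on $[-\sigma_1\sigma_2,\sigma_1\sigma_2]$, being a minimum of affine functions. It is largest at $x=\sigma_{\min}^2$. Its maximum over $I$ is therefore at $\chi$, which proves part 1.

The minimizer $b$ of (1) and the point $\chi$ form a saddle point. Under the coupling with covariance $\chi$, the vector $b$ thus minimizes the variance of $b_1N_1+b_2N_2$. The first-order condition says that this variable is uncorrelated with $N_1-N_2$, which proves part 2.

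Finally, let $\bar M=b_1M_1+b_2M_2$. Then
$$b_1N_1-F=t_1\bar M+b_1E_1,\qquad b_2N_2+F=t_2\bar M+b_2E_2.$$
Since $|b_k|e_k=t_ke$, the variances are $t_k^2(\|\bar M\|^2+e^2)=t_k^2\sigma_*^2$. This proves part 3. ∎

## Appendix B: Proof of Theorem 1(a)

If $\sigma_*=0$, then (3) and (4) are the single-user bounds. Assume $\sigma_*>0$.

The input sequence is a function of the messages and the sequence $N_S^n$. The error probability of receiver $k$ thus depends on the noise law only through the law of $(N_k,N_S)$. We may therefore use the law in part 2 of Lemma 1.

Let $N_*=b_1N_1+b_2N_2$, $J=N_1-N_2$ and $Y_*=X+N_*$. The pair $(Y,Z)$ is equivalent to $(Y_*,J)$, and $Y=Y_*+b_2J$. The term $b_2J$ has variance $\sigma_1^2-\sigma_*^2$.

Put $\Omega_i=(W_0,W_1,Y^{i-1},Z^{i-1})$. The noises $N_{*,i}$ and $J_i$ are independent of each other and of $(\Omega_i,W_2,X_i)$. Fano's inequality gives
$$n(R_0+R_1)\le\sum_iI(\Omega_i;Y_i)+o(n),$$
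$$nR_2\le I(W_2;Y^n,Z^n\mid W_0,W_1)+o(n)\le\sum_iI(X_i;Y_{*,i}\mid\Omega_i)+o(n).$$

Include a uniform time index in $\Omega$, and define $\theta\ge0$ by $h(Y_*\mid\Omega)=\frac12\log2\pi e(\theta+\sigma_*^2)$. The conditional entropy power inequality [25] gives
$$h(Y\mid\Omega)\ge\tfrac12\log2\pi e(\theta+\sigma_1^2).$$
Also $h(Y)\le\frac12\log2\pi e(P+\sigma_1^2)$. Up to vanishing terms,
$$R_2\le\tfrac12\log\Big(1+\frac\theta{\sigma_*^2}\Big),\qquad R_0+R_1\le\tfrac12\log\frac{P+\sigma_1^2}{\theta+\sigma_1^2}.$$
Eliminating $\theta$ gives (3), and (4) follows by symmetry.

If $\sigma_*=\sigma_2\le\sigma_1$, then (3) describes the region achieved by superposition coding without feedback. The case $\sigma_*=\sigma_1\le\sigma_2$ is symmetric. ∎

## Appendix C: Proofs of Theorem 1(b), (c) and Corollary 1

Let $(R_0,R_1,R_2)\in\mathcal O(P)$ and $G_k=2^{2R_k}$. Whenever we apply Theorem 2, we take $b$ and $F$ from Lemma 1.

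### A. Part (b)

Assume without loss of generality that $\sigma_1\ge\sigma_2$. Put $\Pi=P+\sigma_1^2$ and $g_k=\max(1,G_k/4)$. We must achieve the rates $\frac12\log g_k$. By (3) and (4),
$$G_0G_k\sigma_k^2\le P+\sigma_k^2\le\Pi,\qquad k=1,2.\tag{17}$$

*Case 1: $\min(g_1,g_2)<3$.* Superposition coding without feedback succeeds if
$$g_0g_1\big[\sigma_1^2+\sigma_2^2(g_2-1)\big]\le\Pi.$$
If $g_2=1$ or $g_0g_1=1$, this follows directly from (17). Otherwise, (17) gives $g_0g_k\sigma_k^2\le\Pi/4$ for $k=1,2$. The left side is then at most
$$g_0g_1\sigma_1^2+3g_0\max(g_1,g_2)\sigma_2^2\le\Pi.$$

*Case 2: $g_1,g_2\ge3$.* Then $G_1\ge12$, so (17) gives $P\ge11\Pi/12$. Put
$$x=g_0g_1\sigma_1^2,\qquad y=g_0g_2\sigma_2^2,\qquad z=g_0g_1g_2\sigma_*^2.$$
Since $G_k-1\ge3g_k$ for $k=1,2$, inequalities (3) and (4) give
$$x+3z\le\Pi/4,\qquad y+3z\le\Pi/4.$$

Suppose $\sigma_*>0$, and apply Theorem 2 with $d_1=d_2=\sigma_*$. Then $t=\frac12$ and $\theta\le4\sigma_*^2g_2$. Hence $g_0g_1\theta\le4z$ and $g_0\theta\le4z/3$.

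Bound the first square in $K(\theta)$ using $(u+v)^2\le2u^2+2v^2$, and the second using $(u+v)^2\le\frac98u^2+9v^2$. This gives
$$K(\theta)\le\max\big\{3\sigma_1^2+\tfrac32\theta,\ \ \sigma_2^2+\tfrac94\sigma_2^2g_2+5\theta\big\}.$$
The left side of (6) is therefore at most
$$\max\Big\{2x+6z,\ \ x+\tfrac{31}{12}y+\tfrac{32}{3}z\Big\}\le\max\Big\{\frac\Pi2,\ \Big(1+\frac{31}{12}\Big)\frac\Pi4\Big\}=\frac{43}{48}\Pi<P.$$
If $\sigma_*=0$, take $d_1=d_2$ positive and small. The strict inequality then still holds. ∎

### B. Part (c)

Using $(u+v)^2\le2u^2+2v^2$ in both squares, with $g_2=G_2$, gives
$$K(\theta)\le3\sigma_1^2+(3\sigma_2^2G_2+2\theta)/t.\tag{18}$$
Put $\beta=\sigma_2^2/\sigma_*^2\ge1$, $\theta_0=\sigma_*^2(G_2-1)$ and $H=\sigma_1^2+\theta_0$. Then $H\ge\sigma_*^2G_2$, and (3) reads $G_0G_1H\le P+\sigma_1^2$. Since $G_0\ge1$, condition (6) holds with $g_0=G_0$ and $g_2=G_2$ provided that
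$$g_1(\sigma_1^2+\theta)+K(\theta)+\sigma_1^2\le G_1H.\tag{19}$$

*Case 1: $t_1>0$.* Take $d_k=t_k\sigma_*$, so that $t=t_1$ and $\theta=\theta_0$. By (18),
$$K(\theta)+\sigma_1^2\le\Big(4+\frac{3\beta+2}{t_1}\Big)H\le\frac{9\beta}{t_1}H.$$
Thus (19) holds when $g_1\le G_1-9\beta/t_1$.

*Case 2: $t_1=0$.* Let $\delta=G_1^{-1/2}\le1$, and take $d_1=\delta\sigma_*$ and $d_2=\sigma_*$. Then $1/t\le2/\delta$ and $\theta=(1+\delta)^2\theta_0\le4\theta_0$. By (18),
$$K(\theta)+\sigma_1^2\le\Big(4+\frac{6\beta+16}{\delta}\Big)H\le\frac{26\beta}{\delta}H.$$
Thus (19) holds when $g_1(1+\delta)^2\le G_1(1-26\beta\delta)$. Since $(1+\delta)^{-2}\ge1-2\delta$, it suffices that $1\le g_1\le G_1-28\beta\sqrt{G_1}$. ∎

### C. Corollary 1

If $\sigma_*=\sigma_{\min}$, the claim follows from part (a). Otherwise, both $b_1$ and $b_2$ are nonzero, because $b=(1,0)$ and $b=(0,1)$ give $\sigma_1^2$ and $\sigma_2^2$ in (1). Hence some $t_k$ vanishes only if exactly one of $e_1,e_2$ is zero.

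Every pair in $\mathcal O(P)$ is dominated by a pair at which (3) or (4) holds with equality. Since $\sigma_*\le\sigma_{\min}$, such a pair satisfies $G_1G_2\ge P/\sigma_{\max}^2$.

If $t_1,t_2>0$, apply part (c) to the larger rate. The loss is $O(1/\max_kG_k)=O(P^{-1/2})$.

If $t_1=0$, then $t_2=1$. Either $G_2\ge(P/\sigma_{\max}^2)^{1/3}$ or $G_1\ge(P/\sigma_{\max}^2)^{2/3}$. Part (c) gives a loss of $O(1/G_2)$ in the first case and $O(G_1^{-1/2})$ in the second. Both are $O(P^{-1/3})$. The case $t_2=0$ is symmetric.

Finally, (3) implies $\sigma_*^2G_1G_2\le P+\sigma_*^2$. Conversely, $\mathcal O(P)$ contains the pair $G_1=G_2=G$ defined by
$$\sigma_*^2G^2+(\sigma_{\max}^2-\sigma_*^2)G=P,$$
for which $G^2=P/\sigma_*^2-O(\sqrt P)$. This gives the stated sum capacity. ∎

## References

[1] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[2] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

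[3] A. El Gamal, "The capacity of the physically degraded Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*,vol. 27, 1981.

[4] G. Dueck, "Partial feedback for two-way and broadcast channels," *Inform. and Control*, vol. 46, 1980.

[5] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[6] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] E. Ardestanizadeh, P. Minero, and M. Franceschetti, "LQG control approach to Gaussian broadcast channels with feedback," arXiv:1102.3214.

[8] S. Belhadj Amor, Y. Steinberg, and M. Wigger, "MIMO MAC-BC duality with linear-feedback coding schemes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] M. Gastpar, A. Lapidoth, Y. Steinberg, and M. Wigger, "Coding schemes and asymptotic capacity of the Gaussian broadcast and interference channels with feedback," arXiv:1003.6082.

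[10] S. R. Bhaskaran, "Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] A. Lapidoth, Y. Steinberg, and M. Wigger, "Gaussian broadcast channel with partial feedback," in *Proc. IEEE Conv. Electrical and Electronics Engineers in Israel*, 2010.

[12] R. Venkataramanan and S. S. Pradhan, "An achievable rate region for the broadcast channel with feedback," arXiv:1105.2311.

[13] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] Z. Ahmad, Z. Chance, and D. J. Love, "Concatenated coding using linear schemes for Gaussian broadcast channels with noisy channel output feedback," arXiv:1307.3290.

[15] Y. Wu and M. Wigger, "Coding schemes with rate-limited feedback that improve over the nofeedback capacity for a large class of broadcast channels," arXiv:1401.6219.

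[16] S. R. B. Pillai and V. M. Prabhakaran, "On the noisy feedback capacity of Gaussian broadcast channels," arXiv:1502.04806.

[17] A. N. Ravi, S. R. B. Pillai, V. Prabhakaran, and M. Wigger, "On the capacity enlargement of Gaussian broadcast channels with passive noisy feedback," arXiv:2009.08765.

[18] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[19] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[20] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Problems of Control and Information Theory*, vol. 9, 1980.

[21] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[22] Y. Kochman and R. Zamir, "Joint Wyner–Ziv/dirty-paper coding by modulo-lattice modulation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

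[23] A. Ben-Yishai and O. Shayevitz, "The AWGN BC with MAC feedback: A reduction to noiseless feedback via interaction," arXiv:1503.05297.

[24] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616.

[25] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
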